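# Near-Optimal Learning of Bounded-Degree Road Networks with Arbitrary Weights and One-Way Streets

Claude

*Autonomous unpublished manuscript*

## Abstract

Roads have travel times and directions, yet efficient algorithms for learning a network from distance queries mostly assume an unweighted, undirected graph. We study strongly connected digraphs of bounded degree with arbitrary positive weights, in which each arc is the unique shortest path between its ends. We determine, up to polylogarithmic factors, the number of queries needed to learn such a network with at most $k$ missing or false arcs, for $1\le k\le n/1000$. It is $n^2/k$ for planar networks, so a quasilinear number of queries recovers 99% of the arcs with their exact weights. The answer is multiplied by $h^2$ for $K_h$-minor-free networks, by $g+1$ for genus $g$, by $t$ for treewidth $t\ge2$, and by $1+\sqrt c$ for $c$ crossings, until it reaches $n^2$. The last two upper bounds use exponential computation. We also learn planar networks with bounded face length exactly, using $O(n\log^3 n)$ expected queries for any weights and directions.

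**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis; Theory of computation → Query learning

**Keywords and phrases** Road Networks, Graph Reconstruction, Weighted Graphs, Graph Minors, Randomized Algorithms

## 1 Introduction

We consider the problem of learning a hidden *network*, by which we mean a strongly connected digraph with positive real arc weights. We are given its set $V$ of $n$ vertices and a *distance oracle*, which returns the weight $\delta(u,v)$ of a shortest path from $u$ to $v$. An algorithm is measured by its *query complexity*, the number of oracle calls that it makes.

We make two assumptions throughout. First, the underlying undirected graph $G$ has maximum degree at most a known constant $\Delta$. Second, every arc is *essential*, meaning that it is the unique shortest path between its ends. The second assumption only identifies what can be learned, since deleting all inessential arcs changes no distance.

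Afshar, Goodrich and Ozel [2] proposed distance queries as a way to find roads that are missing from a map. Their algorithm is for unweighted, undirected graphs, and they treat weights by subdividing edges. That reduction needs queries at interior points of the roads being sought, and its cost grows with the weights. In their experiments it enlarged two networks by factors of about 192 and 167. Without it, the problem changes character. An edge of a weighted graph can affect just one distance, so even a tree with one extra edge can take $\Omega(n^2)$ queries to learn.

We show that, in road-like networks, only a few edges can be this hard to find, and we determine how few.

### 1.1 Related Prior Results

For unweighted, undirected graphs of bounded degree, Kannan, Mathieu and Zhou [13] gave an algorithm with $\tilde O(n^{3/2})$ expected queries, where $\tilde O$ hides polylogarithmic factors. Buraczewski and Gawrychowski [6] recently improved this to $n^{4/3+o(1)}$. In the same setting, quasilinear bounds are known for chordal and outerplanar graphs [13], random regular graphs [17], and graphs of bounded treelength [3, 14]. The incremental algorithm of [2] is analyzed in terms of the largest number $d_{\max}$ of neighbors of a Voronoi cell. Its stated bound is $O(d_{\max}^2n\log n)$, and bounding $d_{\max}$ is left open there.

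Less is known with weights or directions. Bounded-degree trees can be learned with a quasilinear number of queries (e.g., see [19]), and Afshar and Goodrich [1] learn certain tree-like acyclic digraphs from reachability queries.

The closest work is by Goodrich, Liu and Panageas [12]. They exactly reconstruct connected undirected graphs with weights in $[1,W]$ using $\tilde O(\Delta^{3W}n^{3/2})$ distance and edge-weight queries. They remove the dependence on $W$ for independent Pareto weights, given further oracles for subgraphs defined by weight thresholds. We know of no earlier subquadratic bound from distance queries alone for arbitrarily weighted planar graphs of bounded degree, whether for recovering 99% of the edges or for exactly recovering a triangulation.

### 1.2 Our Contributions

An *error* is an arc of the network that is not output, or an output arc that is not in the network. Every true arc that we output comes with its exact weight. Our main result is the trade-off in Table 1.

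**Table 1** Randomized query complexity of learning a bounded-degree network with at most $k$ errors, with probability at least $2/3$, for $1\le k\le n/1000$. Each entry, capped at $n^2$, is tight up to polylogarithmic factors.

| Underlying graph | Queries | Running time of our algorithm |
|---|---|---|
| planar | $n^2/k$ | polynomial |
| $K_h$-minor-free, $h\ge5$ | $h^2n^2/k$ | polynomial |
| genus at most $g$ | $(g+1)n^2/k$ | polynomial |
| treewidth at most $t$, $t\ge 2$ | $tn^2/k$ | exponential |
| at most $c$ crossings | $(1+\sqrt c)\,n^2/k$ | exponential |

The algorithms are given no coordinates, embedding or decomposition, and their bounds do not depend on the weights. Both the structure and the randomization are needed. Achieving $n/1000$ errors takes $\Omega(n^2)$ queries on general graphs of maximum degree three, and also on planar graphs if the algorithm is deterministic.

The same method gives two exact results.

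- If $G$ is planar and its inner faces have bounded length, we learn the whole network with $O(n\log^3n)$ expected queries. The output is always correct.
- If $G$ excludes a fixed minor, we can maintain a map that is repaired whenever it predicts a wrong distance. Over any sequence of trips, the expected total number of wrong predictions and queries is $O(n\log^3n)$.

The main idea is a procedure that *probes* a vertex by searching for its neighbors in a set of candidates. With probability about $2^{-j}$ the set has size about $2^j$, so a probe is cheap on average. The outcomes at each scale are used to choose the candidates at the next smaller scale. We cannot tell whether a probe has succeeded, because a route through an unexamined vertex looks like a single road. Nevertheless, the false outcomes can be absorbed. In a planar network, only $\tilde O(n)$ probes in expectation are ever made at vertices whose neighbor lists are wrong, however the vertices are chosen.

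Several ingredients are borrowed. Geometrically distributed levels are familiar from skip lists and the Delaunay hierarchy [7]. Our spanning tree routine adapts the splitting method of [1, 19]. One of our two rules for choosing candidates uses multiplicative weights [16], with a prior that favors partitions cutting few tree edges, in the spirit of online similarity prediction [11]. Its analysis applies separators recursively, as in [10].

Section 2 gives preliminaries, Section 3 the algorithm, and Section 4 its analysis. Lower bounds are in Section 5. Section 6 compares the bounds and derives Table 1, and Section 7 concludes.

## 2 Preliminaries

We assume $n\ge3$ and $\Delta\ge2$, and put $L=\lceil\log_2n\rceil$. Hidden constants depend only on $\Delta$. Running times count arithmetic operations on distances. We write $N^+(u)$ and $N^-(u)$ for the out-neighbors and in-neighbors of $u$, and $N(u)$ for their union.

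Our bounds use two parameters of $G$. The maxima range over its nonempty simple minors $F$, and $\operatorname{tw}$ denotes treewidth:
$$D=\max_F\frac{2|E(F)|}{|V(F)|},\qquad \sigma=\max_F\frac{(\operatorname{tw}(F)+1)^2}{|V(F)|}.$$
Thus $D$ bounds the average number of neighbors of a cluster in any family of disjoint connected clusters. It is an averaged counterpart of the cluster degree of [2]. We assume that upper bounds on $D$ and $\sigma$ are known, denote them by the same letters, and set
$$\Lambda=\min\{D^2\log^3n,\ \sigma\log^5n\}.$$

We use three standard facts about treewidth (e.g., see [4]). It does not increase under taking minors. A planar graph with $\nu$ vertices has treewidth $O(\sqrt\nu)$. Finally, for any nonnegative vertex weights on $F$, some $\operatorname{tw}(F)+1$ or fewer vertices can be removed so that every remaining component has at most half the total weight.

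**Cells.** Let $T$ be a spanning tree of $G$. If a subtree has $m\ge2$ marked vertices, then deleting one of its edges leaves at least $(m-1)/\Delta$ marks on each side. To see this, take a vertex whose removal leaves at most $m/2$ marks in every component, and cut off the component with the most marks. We call this a *balanced split*.

For an integer $1\le s<n$, mark all vertices and repeatedly split any subtree with more than $s$ vertices. This partitions $V$ into at most $\Delta n/s$ subtrees of size at most $s$, which we call the *$s$-cells*.

**Blocks.** Let $H$ be a positively weighted digraph of out-degree at most $\Delta$, with a root $\rho$. On the vertices reachable from $\rho$, define the partial order
$$x\preceq y\iff\delta_H(\rho,x)+\delta_H(x,y)=\delta_H(\rho,y).$$
If $y$ covers $x$, then $(x,y)$ is an arc, since an interior vertex of a shortest $x$–$y$ path would lie strictly between them.

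A *block* is a set $S$ that has a least element and contains everything lying between two of its elements. For $x\in S$, let $S_x=\{y\in S:x\preceq y\}$. If $x$ is not the least element, both $S_x$ and $S\setminus S_x$ are blocks.

▶ **Lemma 1.** *Every block $S$ with $|S|\ge2$ has an element $x$ with $|S|/(4\Delta)\le|S_x|\le|S|/2$.*

**Proof.** Choose $z\in S$ maximal subject to $|S_z|>|S|/2$. Then $|S_z|\ge2$, so $|S_z\setminus\{z\}|>|S|/4$. This set is the union of the sets $S_x$ over the at most $\Delta$ elements $x\in S$ that cover $z$. Take the largest of these sets. ◀

## 3 Algorithm

We first find a spanning tree $T$ of $G$, as described in Lemma 2. For each vertex $u$ we then maintain lists $\Gamma^+(u)$ and $\Gamma^-(u)$ of conjectured out-neighbors and in-neighbors. They are initially empty, and their union is denoted by $\Gamma(u)$. We call $u$ *correct* if $\Gamma^+(u)=N^+(u)$ and $\Gamma^-(u)=N^-(u)$. The *current map* has an arc $(u,v)$ of weight $\delta(u,v)$ for each $v\in\Gamma^+(u)$.

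The subroutine SELECT$^+(u,C)$ scans $C\setminus\{u\}$ in nondecreasing order of distance from $u$. It keeps $v$ unless some previously kept $x$ satisfies $\delta(u,x)+\delta(x,v)=\delta(u,v)$. It stops early if it has kept $\Delta$ vertices, and it returns the kept vertices. SELECT$^-$ is the same with all directions reversed. Each uses $O(|C|)$ queries.

Candidates come from *guides*, one for each level $j=0,\dots,L-1$. Guide $j$ is a deterministic data structure that makes no queries. It offers a set $C_j(u)$ for every $u$, and it is updated by *reports* $(u,X)$, where $|X|\le2\Delta$. A report is *surprising* if $X\not\subseteq C_j(u)$ just before it arrives. We also set $C_L(u)=V$.

**Algorithm 1** PROBE$(u)$.

1. Draw $j\in\{0,\dots,L\}$ with probability $p_j$, where $p_j=2^{-j-1}$ for $j<L$ and $p_L=2^{-L}$.
2. $\Gamma^+(u)\leftarrow$ SELECT$^+(u,\ C_j(u)\cup\Gamma^+(u))$.
3. $\Gamma^-(u)\leftarrow$ SELECT$^-(u,\ C_j(u)\cup\Gamma^-(u))$.
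4. If either list changed as a set and $j\ge1$, send the report $(u,\Gamma(u))$ to guide $j-1$.

**Algorithm 2** RECONSTRUCT$(V,r)$.

1. Find $T$ and initialize the guides.
2. Call PROBE$(u)$ $r$ times for every $u\in V$.
3. Return the current map.

We give two implementations of guide $j$. In both, $s=2^j$.

**The district guide.** Let $K=\lceil2L(D+1)\Delta\rceil$. The guide stores the latest report $(x,X_x)$ about each reported vertex $x$. It also maintains a partition of $T$ into subtrees called *districts*, which initially are the $s$-cells. When a district acquires $K+1$ reported vertices, it undergoes a balanced split with these vertices marked. The set $C_j(u)$ is the union of the $s$-cells that meet $X_x$ for some reported $x$ in the district of $u$. This guide runs in polynomial time.

**The partition guide.** This guide keeps a weight for every partition of $V$ into parts of size at most $s$. The parts need not be connected. A partition that cuts $\kappa$ edges of $T$ starts with weight $n^{-3\kappa}$. The set $C_j(u)$ contains $v$ if the partitions that put $u$ and $v$ together carry at least a $1/(8L)$ fraction of the total weight. On a surprising report $(u,X)$, the guide doubles the weight of every partition that has $\{u\}\cup X$ inside one part. It ignores other reports. This guide takes exponential time.

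## 4 Correctness and Analysis

### 4.1 The Spanning Tree and the Neighbor Lists

▶ **Lemma 2.** *A spanning tree of $G$ can be found with $O(n\log^2n)$ expected queries.*

**Proof.** Choose any root and consider the order $\preceq$ of the hidden network. A comparison takes $O(1)$ queries. We recursively construct a spanning tree of each block $S$, starting with $S=V$. A single vertex needs no work.

If $|S|\ge2$, compare all of $S$ with $O(\log n)$ uniformly sampled elements of $S$. By Hoeffding's inequality, with probability at least $1/2$ this estimates every ratio $|S_x|/|S|$ to within $1/(16\Delta)$. In that case Lemma 1 provides an $x$ whose estimate lies in $[\frac3{16\Delta},\frac12+\frac1{16\Delta}]$, and every such $x$ has
$$|S|/(8\Delta)\le|S_x|\le3|S|/4.$$
Pick an $x$ with such an estimate and compute $S_x$ exactly. Repeat the attempt if there is no such $x$ or if the displayed inequalities fail.

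Among the elements $y\in S$ with $y\prec x$, take one farthest from the root. Since $S$ is a block, $x$ covers $y$, so $yx$ is an edge of $G$. Use it to join the trees constructed for $S_x$ and $S\setminus S_x$. The recursion has depth $O(\log n)$, and each depth costs $O(n\log n)$ expected queries. ◀

▶ **Lemma 3.** *If $N^+(u)\subseteq C$, then SELECT$^+(u,C)$ returns $N^+(u)$. The same holds for SELECT$^-$ and $N^-(u)$.*

**Proof.** We show by induction that the kept vertices are exactly the out-neighbors scanned so far. An out-neighbor $v$ is kept, because no third vertex lies on a shortest $u$–$v$ path. For any other $v$, the successor of $u$ on a shortest $u$–$v$ path is an out-neighbor strictly closer to $u$. It has already been kept, so $v$ is discarded. Stopping after $\Delta$ vertices loses nothing. ◀

Consequently, a probe at level $j$ makes $u$ correct whenever $N(u)\subseteq C_j(u)$. A probe at a correct vertex changes nothing and sends no report.

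### 4.2 The Guides

Call a report $(u,X)$ *true* if $u$ is correct when it is sent. A true report has $X=N(u)$ and is the last report about $u$. The guides do not know which reports are true.

For $\alpha,\beta\ge1$, we say that the guides have *quality* $(\alpha,\beta)$ if the following hold for each level $j<L$ in every execution.

1. At all times, $|C_j(u)|\le\alpha2^j$ for every $u$.
2. For every $m$, at most $\beta n/2^j+m/(2L)$ of the first $m$ reports to guide $j$ are both true and surprising.

▶ **Lemma 4.** *District guides have quality $(O(DL),O(D))$.*

**Proof.** A district has at most $K$ reported vertices, so $|C_j(u)|\le2\Delta Ks$.

Let $b\le\Delta n/s$ be the number of cells, and let $a$ be the number of districts after $m$ reports. Each of these final districts is a cell or has at least $K/\Delta$ reported vertices. Hence $a\le b+\Delta m/K$.

For each true surprising report about a vertex $u$, choose a neighbor $w$ of $u$ that was outside $C_j(u)$. Charge the report to the pair $(A,B)$, where $A$ is the final district of $u$ and $B$ is the cell of $w$. No pair is charged twice. Indeed, the report about $u$ remains stored and districts are only ever split, so from then on $B\subseteq C_j(u')$ for all $u'\in A$.

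At most $a$ charged pairs have $A\subseteq B$. Let $e$ be the number of other charged pairs. Color the cells red or blue independently and uniformly. Contract every blue cell, and every final district inside a red cell. The resulting minor has $(a+b)/2$ vertices in expectation. Each of the $e$ pairs has $A$ red and $B$ blue with probability $1/4$, and the pairs for which this happens give distinct edges. Thus $e/4\le(D/2)(a+b)/2$.

The number of charged pairs is therefore at most
$$a+D(a+b)\le(2D+1)b+\frac{(D+1)\Delta m}{K}\le\frac{(2D+1)\Delta n}{s}+\frac m{2L}.\qquad◀$$

For the partition guide, we first show that some partition agrees with most of the true reports.

▶ **Lemma 5.** *Let $U\subseteq V$, and let $s$ be an integer with $1\le s<n$. There is a partition of $V$ into parts of size at most $s$ that cuts only*
$$O\left(\sqrt{\sigma\,(|U|+n/s)\,n/s}\right)$$
*of the edges that belong to $T$ or are incident with $U$.*

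**Proof.** Call these edges *relevant*. Let $Z$ consist of $U$, all neighbors of $U$, and the ends of all tree edges that join different $s$-cells. Add to $Z$ the branching vertices of the smallest subtree of $T$ containing $Z$. This at most doubles its size, so $|Z|=O(|U|+n/s)$.

That subtree decomposes into paths with ends in $Z$ and no interior vertex in $Z$. Delete one edge from each path. Then $T$ falls into $|Z|$ *pieces*, each containing exactly one vertex of $Z$. Every piece lies within a cell, so it has size at most $s$.

At most $\Delta$ deleted tree edges leave a piece, one for each path ending at its vertex of $Z$. Every edge incident with $U$ has both ends in $Z$. Hence at most $2\Delta$ relevant edges leave a piece.

Let $F$ be the minor whose vertices are the pieces and whose edges are given by the relevant edges. Weight each piece by its size. While some component has weight greater than $s$, remove a separator that leaves subcomponents of at most half its weight. If the component has $\nu$ pieces, removing at most $\sqrt{\sigma\nu}$ of them suffices.

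The processed components with weights in $(2^is,2^{i+1}s]$ are pairwise disjoint, so there are at most $n/(2^is)$ of them. By the Cauchy–Schwarz inequality, the total number of removed pieces is at most
$$\sum_{i\ge0}\sqrt{\sigma|Z|\,n/(2^is)}\le4\sqrt{\sigma|Z|\,n/s}.$$
Make each removed piece a part, and merge each remaining component into a part. Every relevant edge that is cut leaves a removed piece, which gives the bound. ◀

▶ **Lemma 6.** *Partition guides have quality $(8L,O(\sigma L^2))$.*

**Proof.** In each partition, the part containing $u$ has at most $s$ vertices. Averaging over partitions gives $|C_j(u)|\le8Ls$.

A partition that cuts $\kappa$ tree edges is determined by those edges and a grouping of the resulting $\kappa+1$ subtrees. There are at most $n^\kappa(\kappa+1)!\le n^{2\kappa}$ such partitions. The initial total weight is therefore at most $\sum_{\kappa\ge0} n^{-\kappa}\le2$.

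A surprising report doubles less than a $1/(8L)$ fraction of the weight. After $m$ reports, the total weight is at most
$$2\bigl(1+1/(8L)\bigr)^m\le2^{1+m/(4L)}.$$

Let $U$ be the set of vertices with a true surprising report among these $m$. Then $y=|U|$ is the number of such reports. Take the partition from Lemma 5, and let $R$ be the number of relevant edges it cuts. Its initial weight is at least $2^{-3LR}$. For all but at most $2R$ vertices $u\in U$, it has $\{u\}\cup N(u)$ inside one part. Its weight has thus been doubled at least $y-2R$ times. Comparing with the total weight gives
$$y\le1+5LR+m/(4L).$$
By Lemma 5 and the inequality of arithmetic and geometric means,
$$5LR\le\tfrac12(y+n/s)+O(\sigma L^2n/s).$$
Rearranging yields $y\le O(\sigma L^2n/s)+m/(2L)$. ◀

### 4.3 The Number of Probes

▶ **Lemma 7.** *Suppose that the guides have quality $(\alpha,\beta)$. Consider any finite or infinite sequence of probes, each chosen on the basis of the past.*

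1. *Conditioned on the past, a probe uses $O(\alpha L)$ expected queries.*
2. *The expected number of probes made at incorrect vertices is at most $M:=4n+8\beta nL$.*

**Proof.** The first claim follows from $\sum_jp_j\,\alpha2^j=O(\alpha L)$.

For the second, it suffices by monotone convergence to consider a bounded number of probes. Let $W$ count those made at incorrect vertices. The *depth* of such a probe at $u$ is the least $i$ for which $N(u)\subseteq C_i(u)$ when the probe begins. It exists because $C_L(u)=V$. Call the probe *lucky* if the level it draws equals its depth.

Let $W_i$ count the probes at incorrect vertices that have depth $i$, and let $Y_i$ count the lucky ones among them. For $i\ge1$, let $m_i$ be the number of reports sent to guide $i-1$. The vertex, its correctness and the depth are all determined before the level is drawn. Also, only probes at incorrect vertices send reports. Therefore
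$$\mathbb E[Y_i]=p_i\,\mathbb E[W_i],\qquad\mathbb E[m_i]\le p_i\,\mathbb E[W].$$

A lucky probe makes its vertex correct permanently. Hence $Y_0\le n$ and $\mathbb E[W_0]\le2n$.

For $i\ge1$, a lucky probe of depth $i$ sends a true report to guide $i-1$. By the minimality of $i$, this report is surprising. Hence
$$Y_i\le\beta n/2^{i-1}+m_i/(2L).$$
Taking expectations and dividing by $p_i\ge2^{-i-1}$ gives
$$\mathbb E[W_i]\le4\beta n+\mathbb E[W]/(2L).$$
Summing over $i$, we obtain $\mathbb E[W]\le2n+4\beta nL+\mathbb E[W]/2$. As $\mathbb E[W]$ is finite, it is at most $M$. ◀

From now on we use the guides that attain the minimum in $\Lambda$. Lemmas 4 and 6 give
$$M\cdot\alpha L=O(\Lambda n).\tag{1}$$
This also dominates the cost of finding $T$. Using district guides instead, the next three theorems hold with $D^2\log^3n$ in place of $\Lambda$ and with expected polynomial running time (per trip, in Theorem 11).

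▶ **Theorem 8.** *For every network satisfying the assumptions of Section 1 and every $1\le k\le n$, RECONSTRUCT$(V,\lceil6\Delta M/k\rceil)$ uses $O(\Lambda n^2/k)$ expected queries. With probability at least $2/3$, it makes at most $k$ errors.*

**Proof.** Let $r=\lceil6\Delta M/k\rceil$. A vertex that is incorrect at the end was incorrect at each of its $r$ probes. By Lemma 7, the expected number of such vertices is at most $M/r$. Each is the tail of at most $2\Delta$ erroneous arcs, and a correct vertex is the tail of none. So the expected number of errors is at most $k/3$, and Markov's inequality applies. By (1), the probes use $O(nr\alpha L)=O(\Lambda n^2/k)$ expected queries. ◀

### 4.4 Exact Learning

We say that $G$ has *detour bound* $\ell\ge1$ if, for every connected spanning subgraph $H\ne G$, some edge of $G$ outside $H$ has its ends joined by a path of at most $\ell$ edges in $H$. This condition does not involve weights or directions. Let $P_\ell$ be the number of ordered pairs of distinct vertices joined in $G$ by a path of at most $\ell$ edges.

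▶ **Theorem 9.** *Suppose that the network satisfies the assumptions of Section 1 and that $G$ has a known detour bound $\ell$. Then a randomized algorithm whose output is always correct learns the network with $O(P_\ell+\ell\Lambda n)$ expected queries.*

**Proof.** A pair $(u,v)$ of distinct vertices *passes its test* if there are $x\in\Gamma^+(u)$ and $x'\in\Gamma^-(u)$ with
$$\delta(u,x)+\delta(x,v)=\delta(u,v),\qquad\delta(v,x')+\delta(x',u)=\delta(v,u).$$
The test takes $O(1)$ queries, and it always passes when $u$ is correct. Since arcs are essential, a passed test has the following consequence:
$$v\in N^+(u)\Rightarrow v\in\Gamma^+(u),\qquad v\in N^-(u)\Rightarrow v\in\Gamma^-(u).\tag{2}$$

A *route* is a sequence $x_0,\dots,x_i$ with $1\le i\le\ell$, in which each $x_{h+1}$ belongs to $\Gamma(x_h)$ or is adjacent to $x_h$ in $T$. A pair $(u,v)$ of distinct vertices is *pending* if there is a route from $u$ to $v$ and the pair has not passed since the lists of $u$ last changed. After finding $T$, the algorithm repeats the following while a pending pair exists.

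1. Choose a pending pair and a route $x_0,\dots,x_i$ for it, and test the pair.
2. With probability $1/(\alpha L)$, probe a uniformly random one of $x_0,\dots,x_{i-1}$.

Conditioned on the past, an iteration uses $O(1)$ expected queries.

If $x_0,\dots,x_{i-1}$ are all correct, the route is a walk in $G$, and the pair passes and is never pending again. There are at most $P_\ell$ such iterations. Every other iteration probes an incorrect vertex with conditional probability at least $1/(\ell\alpha L)$. By Lemma 7 and (1), the expected number of these other iterations is at most $\ell\alpha LM=O(\ell\Lambda n)$. This proves the query bound, and also termination with probability one.

At termination, let $H$ consist of $T$ and all edges $uv$ of $G$ with $v\in\Gamma(u)$ and $u\in\Gamma(v)$. Suppose that $H\ne G$. The detour bound gives an edge $uv$ outside $H$ with routes from $u$ to $v$ and from $v$ to $u$. Both pairs have passed with the current lists, so (2) puts $uv$ in $H$, a contradiction.

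Thus $H=G$, and every adjacent pair has passed. By (2), $\Gamma^\pm(u)\supseteq N^\pm(u)$ for all $u$. Each list was returned by SELECT from a set containing that list, so Lemma 3 gives equality. ◀

▶ **Corollary 10.** *Fix $f\ge3$. Under the assumptions of Section 1, a network can be learned exactly with $O(n\log^3n)$ expected queries in either of the following cases.*

1. *$G$ has a plane embedding in which every inner face has a boundary walk of length at most $f$.*
2. *$G$ has no induced cycle longer than $f$.*

**Proof.** We have $P_{f-1}=O(n)$, so it suffices to show that $G$ has detour bound $f-1$ and that $D=O(1)$. Let $H\ne G$ be a connected spanning subgraph.

In the first case, $D<6$. The edges outside $H$ contain no cut, so their duals form a nonempty forest. This forest has at least two leaves, one of which is an inner face. The boundary walk of that face uses just one edge outside $H$, and uses it once. The rest of the walk is the required detour.

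In the second case, the treewidth, and hence $D$, is bounded in terms of $f$ and $\Delta$ [5]. Choose an edge $uv$ outside $H$ whose ends are as few hops apart in $H$ as possible. Together with a shortest $u$–$v$ path in $H$, it forms a cycle. A chord in $H$ would shorten the path, and a chord outside $H$ would contradict the choice of $uv$. So the cycle is induced and has length at most $f$. ◀

### 4.5 Repairing a Map

Suppose that trips $(a,b)$ arrive one at a time, possibly chosen by an adversary who sees the past. For each trip we predict $\delta(a,b)$ from the current map, and we are told only whether the prediction is exactly right.

▶ **Theorem 11.** *Under the assumptions of Section 1, the map can be maintained so that, over any sequence of trips, the expected total number of wrong predictions and queries is $O(\Lambda n)$.*

**Proof.** We show that a wrong prediction lets us locate an incorrect vertex with $O(\log n)$ queries. We then probe that vertex once, and the theorem follows from Lemma 7 and (1).

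Let $H$ be the current map. Since $\delta_H\ge\delta$, a wrong prediction means that $\delta_H(a,b)>\delta(a,b)$. Use the order $\preceq$ of $H$ rooted at $a$, which we know without queries, and let
$$X=\{x:\delta_H(a,x)+\delta(x,b)=\delta(a,b)\}.$$
Membership in $X$ takes $O(1)$ queries. We have $a\in X$ and $b\notin X$. Moreover, $X$ is closed downward, because $y\preceq x\in X$ gives
$$\delta(a,b)=\delta_H(a,y)+\delta_H(y,x)+\delta(x,b)\ge\delta_H(a,y)+\delta(y,b)\ge\delta(a,b).$$

Start with the block $S$ of all vertices reachable from $a$ in $H$. Repeatedly take $x$ from Lemma 1. Replace $S$ by $S_x$ if $x\in X$, and by $S\setminus S_x$ otherwise. Throughout, the least element of $S$ is in $X$, and every element of $X$ above it is in $S$. After $O(\log n)$ steps, $S=\{u\}$ for a maximal element $u$ of $X$.

Let $w$ follow $u$ on a true shortest path to $b$. If $u$ were correct, $(u,w)$ would be an arc of $H$, and
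$$\delta(a,b)=\delta_H(a,u)+\delta(u,w)+\delta(w,b)\ge\delta_H(a,w)+\delta(w,b)\ge\delta(a,b).$$
Equality throughout gives $u\prec w$ and $w\in X$, a contradiction. So $u$ is incorrect. ◀

## 5 Lower Bounds

Our hard networks are undirected, meaning that each edge is a pair of opposite arcs of equal weight. Take an $n$-vertex tree of maximum degree at most three. Give weight $n$ to the edges at its leaves and weight 1 to its other edges. Then add any matching on the leaves, with edges of weight $2n-1$.

A matching edge together with an adjacent tree edge has weight $3n-1$, whereas the tree path with the same ends has weight less than $2n$. So no shortest path with more than one edge uses the matching. Also, each matching edge is shorter than the tree path between its ends. It follows that all edges are essential, and that *a matching edge changes only the distance between its own ends*.

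We take the tree to be a *comb*: a path, called the spine, with one leaf attached to each of its vertices. We extend one end of the spine as needed to have exactly $n$ vertices.

▶ **Theorem 12.** *For all integers $\tau\ge1$ and $1\le k\le n/1000$, there is a family of $n$-vertex undirected networks of maximum degree three, with essential edges and integer weights below $2n$, such that the following hold.*

1. *Each has treewidth $O(\tau)$, genus $O(\tau)$, and a drawing with $O(\tau^2)$ crossings. If $\tau=1$, each is planar and has treewidth at most two.*
2. *Any randomized algorithm that makes at most $k$ errors with probability at least $1/2$ on each member uses $\Omega(\min\{n^2,\tau n^2/k\})$ expected queries on some member.*

**Proof.** Put
$$m=\min\{\tau,2k\},\qquad r=\lceil2k/m\rceil,\qquad s=\lfloor n/(50k)\rfloor.$$
Then $2k\le mr\le4k$ and $s\ge20$. A *slot* consists of $s$ consecutive leaves of the comb. Along the spine, place $m$ *left groups* of $r$ slots each, followed by $2m$ *right groups* of $2r$ slots each. This takes $10mrs\le n$ vertices. Number the slots forward within left groups and backward within right groups.

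Choose a uniformly random injection $\pi$ from left groups to right groups. For each left group $i$, choose an independent uniform shift $z_i\in\{0,\dots,r-1\}$. For $a=1,\dots,r$, match a uniformly random leaf in slot $a$ of group $i$ to a uniformly random leaf in slot $a+z_i$ of group $\pi(i)$. The family consists of all possible outcomes.

To prove the first claim, delete the $3m-1$ spine edges between consecutive groups. Every remaining component is a tree or a subdivided ladder with pendant trees. It has treewidth at most two and a plane drawing with all its spine ends on the outer face. Restoring an edge increases treewidth and genus by at most one each. The restored edges can be drawn outside the components with $O(m^2)$ crossings. If $m=1$, the matching edges are nested along the spine. The graph is then a subdivided outerplanar graph with pendant edges, so it is planar and has treewidth at most two.

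To prove the second claim, modify the algorithm to finish by querying every left–right pair of leaves in its output, unless there are more than $5k$ of them. In the latter case it has made more than $k$ errors anyway. Let $q$ be the expected number of queries of the modified algorithm on the random network.

Say that left group $i$ is *hit* if one of its matching edges is queried. A successful run outputs at least $mr-k\ge mr/2$ matching edges, so it hits at least $m/2$ groups. The expected number of groups hit is therefore at least $m/4$.

Let $Q_i$ count the queries between a leaf of left group $i$ and a right leaf. Fix the algorithm's coins and all choices for the other left groups. More than $m$ values remain possible for $\pi(i)$, so any given pair is a matching edge of group $i$ with probability at most
$$p=1/(mrs^2).$$
Until group $i$ is hit, the algorithm behaves as it does when that group's matching edges are absent. The first $\lfloor1/(8p)\rfloor$ or fewer queries counted by $Q_i$ in that run form a fixed list, which contains a matching edge with probability at most $1/8$. Removing the conditioning and applying Markov's inequality gives
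$$\Pr[i\text{ is hit}]\le\tfrac18+\Pr[Q_i>1/(8p)]\le\tfrac18+8p\,\mathbb E[Q_i].$$

Summing over $i$ yields $m/4\le m/8+8pq$. Thus
$$q\ge m^2rs^2/64\ge mks^2/32.$$
Since $s\ge20$, the $5k$ added queries are at most half of this bound. The original algorithm therefore uses $\Omega(mks^2)=\Omega(mn^2/k)$ expected queries. ◀

▶ **Theorem 13.** *A deterministic algorithm that makes at most $n/1000$ errors on every weighted planar network of maximum degree three needs $\Omega(n^2)$ queries.*

**Proof.** Use the comb above with $m=s=1$ and $r=\lfloor n/10\rfloor$, for large $n$. Run the algorithm with no matching present, and mark every left–right pair that it queries or outputs. It outputs at most $n/1000$ such pairs.

The $r$ shifts into the first right group give $r$ disjoint matchings of size $r$. If at most $r^2/2$ pairs are marked, one of these matchings has at least $r/2$ unmarked pairs. Adding those pairs as edges preserves planarity and every answer that the algorithm received. The algorithm then misses at least $r/2>n/1000$ edges. So more than $r^2/2$ pairs are marked. ◀

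## 6 Comparison of Upper/Lower Bounds and Future Work

We now derive Table 1. Querying all pairs and applying Lemma 3 learns any network with $O(n^2)$ queries, which gives the cap. The other upper bounds follow from Theorem 8 and the following estimates.

- **Genus $g$, including planar graphs.** By Euler's formula, a minor with $\nu$ vertices has average degree at most $\min\{\nu,6+12g/\nu\}$. Hence $D\le6+\sqrt{12g}$.
- **No $K_h$ minor.** Kostochka [15] and Thomason [18] proved that such graphs have average degree $O(h\sqrt{\log h})$. Hence $D^2=O(h^2\log h)$, and we may assume $h\le n$.
- **Treewidth $t$.** Every minor $F$ has $\operatorname{tw}(F)+1\le\min\{t+1,|V(F)|\}$. Hence $\sigma\le t+1$.
- **Crossings.** We use the next lemma.

▶ **Lemma 14.** *If $G$ has a drawing with $c$ crossings, then $\sigma=O(1+\sqrt c)$.*

**Proof.** Let $F$ be a minor with $\nu$ vertices. Keep a spanning tree of each branch set and one edge for each edge of $F$, and contract all uncrossed edges of these trees. The resulting graph $F'$ has at most $\nu+2c$ vertices and $c$ crossings, and it has $F$ as a minor.

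Turning the crossings into vertices gives a planar graph of treewidth $O(\sqrt{\nu+c})$. Designate one end of each edge of $F'$. In a tree decomposition of the planar graph, replace each crossing by the designated ends of its two edges. This gives a tree decomposition of $F'$ and at most doubles the bag sizes. Therefore
$$(\operatorname{tw}(F)+1)^2/\nu=O(\min\{\nu,1+c/\nu\})=O(1+\sqrt c).\qquad◀$$

The matching lower bounds follow from Theorem 12. Take $\tau$ to be a sufficiently small constant multiple of $h^2$, $g$, $t$ or $\sqrt c$, rounded down, or take $\tau=1$ if this value is zero. For the row on $K_h$, the genus estimate shows that the hard networks have $D=O(\sqrt\tau)$, so they exclude $K_h$. Taking $\tau=2k$ gives the quadratic lower bound for general graphs of maximum degree three.

Taking $k=\tau=1$ shows that planarity alone does not allow subquadratic exact learning, so Corollary 10 needs a further hypothesis such as its bound on faces. Its hidden constant must also grow exponentially with $f$. Apply the weights of Section 5 to a complete binary tree of height at least $f/2$. An algorithm that is always correct must query each of the $\Omega(n2^{f/2})$ pairs of leaves within $f-1$ hops. Otherwise, one such pair could be joined by an undetected edge, creating a single inner face of length at most $f$. Here the face can be drawn with all other branches of the tree outside it.

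Our bounds also apply to road networks with overpasses. Eppstein and Goodrich [8] observed roughly $\sqrt n$ crossings in road data. For networks with $O(\sqrt n)$ crossings, Table 1 gives $\tilde O(n^{5/4}/\varepsilon)$ queries for $\varepsilon n$ errors. In the model of Eppstein and Gupta [9], the crossing graph has bounded degeneracy, so $c=O(n)$ and the bound is $\tilde O(n^{3/2}/\varepsilon)$.

These two bounds use the partition guide, and we leave open whether its guarantee can be achieved in polynomial time. It also remains to close the logarithmic gaps and to evaluate the district guide on real data, which we have not done.

## 7 Conclusions

For bounded-degree networks with arbitrary positive weights and one-way streets, we determined the trade-off between distance queries and errors up to polylogarithmic factors, in terms of genus, excluded clique minors, treewidth and crossings. In the planar case, a quasilinear number of queries recovers all but any fixed fraction of the essential arcs. It recovers all of them when the inner faces of their underlying graph have bounded length.
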